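# Asymmetrical Semi-Supervised Learning and the Choice of a Naive Bayes Coding

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *Positive and unlabeled data determine the class prior when the examples are coded by conditionally independent attributes, two of which are informative. We ask whether two such codings of the same data must give the same prior. They must if both are binary, or if one has generic parameters. In general they need not: the sets of priors obtained on finite spaces are exactly the finite subsets of ]0,1[, and each prior can be supported by arbitrarily many informative attributes. On a continuous space, we give data for which every conceivable prior is obtained with conditionally i.i.d. attributes.*

RÉSUMÉ. *Deux codages des mêmes données positives et non étiquetées, vérifiant tous deux l'hypothèse naïve de Bayes, donnent-ils la même probabilité a priori ? C'est vrai pour les codages binaires et pour les modèles génériques. En général, tout ensemble fini de valeurs peut apparaître, et même un intervalle sur un espace continu.*

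KEYWORDS: *Positive and unlabeled data, Naive Bayes, Identifiability, Schur polynomials*

MOTS-CLÉS : *données positives et non étiquetées, classifieur naïf de Bayes, identifiabilité, polynômes de Schur.*

## 1. Introduction

This paper deals with binary classification when the learner has access only to the distribution $P_1=P(\cdot\,|\,y=1)$ of the positive examples and to the distribution $P$ of the unlabeled ones. Let

$$R(x)=\frac{P(x)}{P_1(x)},\qquad r=\inf_x R(x),\qquad Q_\alpha=\frac{P-\alpha P_1}{1-\alpha}. \qquad [1]$$

If the prior $P(y=1)$ equals $\alpha$, then the negative class has distribution $Q_\alpha$ and $P(y=1|x)=\alpha/R(x)$. The prior is thus the only missing parameter. Property 1 of (Magnan, 2006) shows that every value in $]0,r]$ is compatible with the data. Theorem 2 of that paper shows that a single value remains under the Naive Bayes assumption, and computes it from any two informative attributes.

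The Naive Bayes assumption, however, concerns a *coding* of the examples by attributes, and the user chooses this coding. The same paper compares three codings of pairs of protein fragments. The proportion of positive pairs should not depend on such a choice. We therefore ask: *if two codings of the same data both satisfy the Naive Bayes assumption exactly, must they give the same prior?*

We know of no earlier work on this question. The identifiability theorems of (Geiger *et al.*, 2001, Hall *et al.*, 2003, Allman *et al.*, 2009) take the attributes as given. So do (Hirose *et al.*, 2026, Kanamori *et al.*, 2026), who use conditional independence as a testable alternative to the irreducibility assumption $\alpha=r$ of (Blanchard *et al.*, 2010). The closest result is that of (Li *et al.*, 2027), who identify the prior when a continuous log density ratio is additive over an unknown partition of the coordinates. There the coordinates can be grouped, but not recoded.

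Searching for a coding with independent attributes is the problem of factorial codes (Barlow *et al.*, 1989, Painsky *et al.*, 2016). Its solutions are known not to be unique on continuous spaces (Hyvärinen *et al.*, 1999). That result gives different attributes for one distribution. Here the hidden distribution $Q_\alpha$ itself has to change.

Section 2 defines codings and recalls the tools. Section 3 identifies the prior without knowledge of the coding, for binary models (Theorem 1) and generic models (Theorem 2). Section 4 describes how uniqueness fails. Adding one almost irrelevant attribute to any data can produce any finite list of priors in $]0,r[$ (Theorem 3). Every finite subset of $]0,1[$ is the exact set of priors of some data (Theorem 4). On a continuous space, the whole interval $]0,r]$ can occur (Theorem 5).

## 2. Preliminaries

Section 2.1 turns the question into a factorization problem. Section 2.2 recalls the facts on Schur polynomials and divided differences used in Section 4.

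### 2.1. *Naive Bayes codings*

Except in Section 4.4, *data* means a pair $(P,P_1)$ of strictly positive distributions on a finite set $X$. A *coding* is a tuple $c=(c^1,\dots,c^m)$ of functions on $X$, called attributes, such that $R$ is a function of $c$. This condition says that no information on the class is lost, and it holds whenever $c$ is one-to-one. An attribute is *informative* if its distributions under $P$ and $P_1$ differ.

We call $c$ a *Naive Bayes coding with prior* $\alpha\in\,]0,1[$ if:

– $R>\alpha$, so that both classes have full support;

– the attributes are independent under $P_1$ and under $Q_\alpha$;

– at least two attributes are informative.

The prior $\alpha$ is then *admissible*. We write $L_i=Q_\alpha(c^i)/P_1(c^i)$ for the likelihood ratio of the $i$-th attribute.

**Lemma 1.** *A tuple $c$ is a Naive Bayes coding with prior $\alpha$ if and only if the $c^i$ are independent under $P_1$ and*

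$$R-\alpha=\prod_i f_i(c^i) \qquad [2]$$

*for positive functions $f_i$, at least two of which are not constant. In that case $f_i(c^i)$ is proportional to $L_i$.*

*Proof.* For a coding, $Q_\alpha/P_1=(R-\alpha)/(1-\alpha)$ is a function of $c$, so it equals the ratio of the two distributions of $c$. Under independence this ratio is $\prod_iL_i$. Conversely, [2] says that the distribution of $c$ under $Q_\alpha$ is a product distribution reweighted by a product function. It is therefore a product distribution, whose $i$-th marginal is reweighted by $f_i$. □

We will use two consequences.

**(F1)** By independence, all combinations of attribute values occur. Grouping the attributes into two informative blocks, we see that the set of values of $R-\alpha$ is a product set $AB=\{ab: a\in A,\ b\in B\}$ with $|A|\ge|B|\ge2$.

**(F2)** Suppose that, up to a constant factor, $R-\alpha$ takes its values in a group $\Gamma$ generated by finitely many multiplicatively independent positive numbers. A ratio of two values of $f_i$ is a ratio of two values of $R-\alpha$, so $f_i$ can be rescaled to take values in $\Gamma$. Identify finitely supported distributions on $\Gamma$ with real Laurent polynomials in the generators. Under $P_1$, the polynomial of $R-\alpha$ is then, up to a unit, the product of those of the $f_i(c^i)$. Informative attributes give factors that are not units.

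### 2.2. *Schur polynomials and divided differences*

For a set $\nu=\{\nu_1<\dots<\nu_n\}$ of nonnegative integers, let

$$S_\nu(y_1,\dots,y_n)=\frac{\det(y_a^{\nu_b})}{V(y)},\qquad V(y)=\prod_{a<b}(y_b-y_a).$$

This Schur polynomial is symmetric and homogeneous, with nonnegative integer coefficients. Its exponent vectors include the permutations of $(\nu_1,\nu_2-1,\dots,\nu_n-n+1)$ and lie in their convex hull (Macdonald, 1995, Chapter I).

The divided difference of $f$ on a finite set $W$ is

$$f[W]=\sum_{u\in W}\frac{f(u)}{\prod_{v\in W\setminus\{u\}}(u-v)}.$$

It vanishes on polynomials of degree less than $|W|-1$. The next lemma is the total positivity of discrete B-splines (Jia, 1983). We recall its proof by knot insertion, in the manner of (de Boor *et al.*, 1985).

**Lemma 2.** *Let $\tau_0<\dots<\tau_N$ be integers, $1\le m\le N$, and $\delta_jf=f[\tau_j,\dots,\tau_{j+m}]$. There is a rational matrix $B$, all of whose minors are nonnegative, such that*

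$$\delta_jf=\sum_{t=\tau_0}^{\tau_N-m}B_{jt}\,f[t,t+1,\dots,t+m]\qquad(0\le j\le N-m).$$

*Proof.* Insert the missing integers one at a time. At each step, the $j$-th window of $m+1$ consecutive old points is the $j$-th new window, or the $(j+1)$-th, or their union $W$ minus an interior point. The identity

$$f[W\setminus\{u\}]-f[W\setminus\{v\}]=(v-u)f[W]$$

shows that $f[W\setminus\{u\}]$ is affine in $u$. In each case, the old $\delta_j$ is therefore a rational convex combination of the new $\delta_j$ and $\delta_{j+1}$. Thus $B$ is a product of nonnegative bidiagonal matrices. Such matrices have nonnegative minors, and so does their product by the Cauchy–Binet formula. □

## 3. Identifiability of the prior when the coding is unknown

Section 3.1 shows that a hypothesis is needed. Sections 3.2 and 3.3 give two sufficient ones.

### 3.1. *General case*

**Property 1.** *Two one-to-one Naive Bayes codings of the same data can have different priors and different Bayes classifiers.*

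*Proof.* On $X=\{x_1,\dots,x_6\}$, let $P_1$ be uniform and $P=(5,6,7,8,10,12)/48$. Code a point by its row and column in one of the arrays

$$\begin{pmatrix}x_1&x_3&x_4\\x_2&x_5&x_6\end{pmatrix},\qquad\begin{pmatrix}x_1&x_2&x_3\\x_4&x_5&x_6\end{pmatrix}.$$

In these respective arrays,

$$Q_{1/2}=\frac1{24}\begin{pmatrix}1&3&4\\2&6&8\end{pmatrix},\qquad Q_{1/4}=\frac1{36}\begin{pmatrix}3&4&5\\6&8&10\end{pmatrix}.$$

Both matrices have rank one and nonuniform margins. So the first coding has prior $1/2$ and the second has prior $1/4$. The first classifies $x_1,x_2,x_3$ as positive, while the second classifies every point as negative. □

### 3.2. *Binary codings*

**Theorem 1.** *Let $\rho_1<\dots<\rho_n$ be the distinct values of $R$. Every Naive Bayes coding in which each $L_i$ takes at most two values has prior*

$$\alpha=\frac{\rho_1\rho_n-\rho_2\rho_{n-1}}{\rho_1+\rho_n-\rho_2-\rho_{n-1}}. \qquad [3]$$

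*The data also determine the number of its informative attributes and, up to order, the distributions of their $L_i$ in each class.*

In particular, all binary Naive Bayes codings give the same model, up to relabeling and uninformative attributes.

*Proof.* By (F1), $n\ge3$. Let $C=\prod_i(\min f_i)(\max f_i)$. Exchanging the two values of every nonconstant $f_i$ turns a value $t$ of $R-\alpha$ into $C/t$. The map $t\mapsto C/t$ is thus an order-reversing bijection of the set of these values, and

$$(\rho_1-\alpha)(\rho_n-\alpha)=C=(\rho_2-\alpha)(\rho_{n-1}-\alpha).$$

The terms in $\alpha^2$ cancel, which gives [3]. The denominator is positive because $t+C/t$ is strictly decreasing on $]0,\sqrt C]$ and $\rho_1-\alpha<\rho_2-\alpha\le\sqrt C$.

Suppose now that, under $P_1$, an informative $L_i$ takes the values $\ell_i<\ell_ie^{g_i}$ with probabilities $p_i$ and $1-p_i$. The data determine the entire function

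$$s\mapsto E_{P_1}\Big(\frac{R-\alpha}{1-\alpha}\Big)^s=\prod_i\ell_i^s\big(p_i+(1-p_i)e^{g_is}\big).$$

Its zeros are the points $\big(\log\frac{p_i}{1-p_i}+(2j+1)\pi\sqrt{-1}\big)/g_i$, $j\in\mathbb Z$. A zero with least positive imaginary part gives the pair $(g_i,p_i)$ of one attribute, and $E_{P_1}L_i=1$ gives $\ell_i$. Divide by this factor and repeat until no zero remains. The distributions in the negative class follow by reweighting by $L_i$. □

Formula [3] has the same form as the quantile estimator of the threshold of a lognormal distribution (Stedinger, 1980).

When some binary Naive Bayes coding is one-to-one, the symmetry $t\mapsto C/t$ also respects multiplicities. We deduce Algorithm 1, which does not search for the coding.

**Algorithm 1** Prior for an unknown one-to-one binary coding

**Require:** a positive sample $S_{pos}$ and an unlabeled sample $S_{unl}$

1) Estimate each $R(x)$ by the ratio of the Laplace-smoothed frequencies.

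2) Sort the estimates as $\hat R_1\le\dots\le\hat R_h$, where $h=|X|$.

3) Fit a least squares line to the points $(\hat R_j+\hat R_{h+1-j},\ \hat R_j\hat R_{h+1-j})$.

**Ensure:** the slope $\hat\alpha$ of this line

With the exact values of $R$, the points lie on a line of slope $\alpha$ and their abscissas are not all equal. Sorting is Lipschitz, so for fixed data $\hat\alpha-\alpha=O(|S_{pos}|^{-1/2}+|S_{unl}|^{-1/2})$ in probability.

### 3.3. *Generic models*

Number the values of each informative attribute from $0$, and let $\omega_{il}=f_i(l)/f_i(0)$. We call a Naive Bayes coding *generic* if the odds ratios $\omega_{il}$, $l\ge1$, are algebraically independent over $\mathbb Q$. For any alphabet sizes, this holds for Lebesgue-almost all parameters. The next theorem places no restriction on the competing coding.

**Theorem 2.** *If the data have a generic Naive Bayes coding with prior $\alpha$, then $\alpha$ is the only admissible prior. Moreover, the likelihood ratios of any other Naive Bayes coding satisfy $L'_j=\prod_{i\in I_j}L_i$ on $X$, where the sets $I_j$, possibly empty, partition the informative attributes of the generic coding.*

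*Proof.* Let $\alpha'$ be admissible, and write the set of values of $R-\alpha'$ as $AB$, following (F1). If $|A|=2$, then $R$ has at most four values. The generic coding then has exactly two informative attributes, both binary. Theorem 1 applies to it and to the grouped competing coding, so $\alpha'=\alpha$.

Otherwise choose distinct $a_1,a_2,a_3\in A$ and distinct $b,b'\in B$. Let $v_j=\alpha'+a_jb$ and $v_j'=\alpha'+a_jb'$, which are values of $R$. Put

$$u=\frac{v_2-\alpha}{v_1-\alpha},\qquad w=\frac{v_3-\alpha}{v_1-\alpha},$$

and define $u',w'$ in the same way from the $v'_j$. Both $(1-u)/(1-w)$ and $(1-u')/(1-w')$ equal $(a_1-a_2)/(a_1-a_3)$. Hence

$$u+w'+u'w=u'+w+uw'.$$

The six terms are Laurent monomials in the $\omega_{il}$, so by genericity $u$ equals one of the terms on the right. Since $u\ne w$ and $w'\ne1$, we get $u=u'$. After clearing denominators, this reads $(\alpha'-\alpha)(a_2-a_1)(b-b')=0$. Thus $\alpha'=\alpha$.

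Now apply (F2) to the group $\Gamma$ generated by the $\omega_{il}$. The polynomial of $R-\alpha$ is $\prod_i\big(\sum_lP_1(c^i=l)\,\omega_{il}\big)$, over the informative attributes. These factors have degree one and nonzero constant term, so they are irreducible. By unique factorization, the polynomial of the $j$-th competing attribute is a unit times the product of the factors in a set $I_j$, and the $I_j$ form a partition.

Up to a constant, $L'_j$ therefore takes values in the subgroup $\Gamma_j$ generated by the $\omega_{il}$ with $i\in I_j$. As $\Gamma$ is the direct product of the $\Gamma_j$, the pointwise identity $\prod_jL'_j=\prod_iL_i$ shows that $L'_j$ is proportional to $\prod_{i\in I_j}L_i$. Both have mean $1$ under $P_1$, so they are equal. □

## 4. Data with many admissible priors

By Lemma 1, we need a single random variable $R$ with several translates that each split into many independent factors. Section 4.1 gives the underlying identity. Sections 4.2 and 4.3 apply it on finite spaces, and Section 4.4 treats a continuous space.

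### 4.1. *A simultaneous factorization*

Let $k,m\ge1$ and $N=km$. Let $\tau_i=\tau_0\lambda^i$, $0\le i\le N$, be a geometric progression of positive integers with $\lambda>1$. Put $T_i=\{\tau_0,\dots,\tau_N\}\setminus\{\tau_i\}$. Let $S_i(w)$ be $S_{T_i}$ evaluated at the list in which each of $w_1,\dots,w_k$ is repeated $m$ times. Finally, let

$$\kappa(\xi)=\prod_{l=0}^{m-1}(\xi+\lambda^l).$$

**Lemma 3.** *For each $s\in\{1,\dots,k\}$ there is a polynomial $H_s$ with nonnegative rational coefficients such that*

$$\sum_{i=0}^NS_i(w)\,w_s^{\tau_i}\,\xi^i=\kappa(\xi)\,H_s(\xi,w). \qquad [4]$$

*Proof.* The claim concerns the coefficient of each monomial in $w$ separately. The left side is homogeneous in $w$, so setting $w_s=1$ merges no monomials. By symmetry, it suffices to prove the factorization for

$$F=\sum_iS_{T_i}(1,\dots,1,y_1,\dots,y_n)\,\xi^i,\qquad n=N-m.$$

Let $f(\tau_i)=(-1)^{N-i}\xi^i$. Consider the determinant $\Delta$ whose columns are indexed by $\tau=\tau_0,\dots,\tau_N$ and whose rows are

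$$\binom\tau0,\ \dots,\ \binom\tau{m-1},\quad y_1^\tau,\ \dots,\ y_n^\tau,\quad f(\tau).$$

Let the first $m$ variables tend to $1$ in the definition of $S_{T_i}$. This shows that the minor omitting the last row and the column $\tau_i$ equals $V(y)\prod_a(y_a-1)^m\,S_{T_i}(1,\dots,1,y)$. Expanding along the last row gives

$$\Delta=V(y)\prod_a(y_a-1)^m\cdot F. \qquad [5]$$

We compute $\Delta$ a second time. Keep the first $m$ columns and replace the others by the divided differences $\delta_0,\dots,\delta_n$ of Lemma 2. This operation is triangular with positive diagonal. The first $m$ rows vanish in the new columns, and their block in the first $m$ columns is a positive multiple of a Vandermonde determinant. So $\Delta$ is a positive rational multiple of the determinant with rows

$$(\delta_jy_1^\tau)_j,\ \dots,\ (\delta_jy_n^\tau)_j,\ (\delta_jf)_j\qquad(0\le j\le n).$$

Applied to the function $\tau_i\mapsto\zeta^i$, the functional $\delta_j$ gives $\zeta^j$ times a polynomial in $\zeta$ of degree $m$, with rational leading coefficient $\gamma_j>0$. This polynomial vanishes at $\zeta=\lambda^l$ for $0\le l<m$, because the function is then proportional to $\tau^l$. Taking $\zeta=-\xi$, we obtain

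$$\delta_jf=(-1)^{n+j}\gamma_j\,\xi^j\kappa(\xi).$$

These signs cancel the cofactor signs of the last row. Therefore, for some rational $\gamma>0$,

$$\Delta=\gamma\,\kappa(\xi)\sum_{j=0}^n\gamma_j\,\xi^j\det(\delta_ly_a^\tau)_{a,\ l\ne j}. \qquad [6]$$

By Lemma 2, $\delta_ly^\tau=\frac{(y-1)^m}{m!}\sum_tB_{lt}\,y^t$. The Cauchy–Binet formula gives

$$\det(\delta_ly_a^\tau)_{a,\ l\ne j}=\frac{V(y)\prod_a(y_a-1)^m}{(m!)^n}\sum_{|\nu|=n}\det(B_{lt})_{l\ne j,\ t\in\nu}\ S_\nu(y).$$

Comparing [5] and [6], we find that $F/\kappa$ is a nonnegative rational combination of the polynomials $\xi^jS_\nu(y)$. □

### 4.2. *Prescribing priors by adding one attribute*

**Theorem 3.** *Let $(P,P_1)$ be any data on $X$. Let $\alpha_1,\dots,\alpha_k\in\,]0,r[$ be distinct, $m\ge2$ and $\varepsilon>0$. There are a finite set $Z$ and data $(P',P_1')$ on $X\times Z$ such that:*

*(a) the marginals on $X$ are $P$ and $P_1$, and for all $(x,z)$,*

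$$P'_1(z|x)=\frac1{|Z|},\qquad \frac{1-\varepsilon}{|Z|}\le P'(z|x)\le\frac{1+\varepsilon}{|Z|};$$

*(b) each $\alpha_s$ is the prior of a one-to-one Naive Bayes coding with at least $m$ informative attributes;*

*(c) each $\alpha_s$ is also the prior of a Naive Bayes coding made of $m$ informative binary attributes and one other attribute.*

*Proof.* Fix $r_0$ with $\max_s\alpha_s<r_0\le r$, and decrease $\varepsilon$ so that $(1-\varepsilon)r_0>\max_s\alpha_s$. Take $\lambda=(q+1)/q$ and $\tau_0=q^N$ in Section 4.1, and put $\eta=\lambda^N-1$. Choose the integer $q$ so large that $(2+N/r_0)\eta\le\varepsilon$.

*The set $Z$.* Let $\pi$ be the distribution on pairs $(i,e)\in\{0,\dots,N\}\times\mathbb N^k$ proportional to the coefficient of $w^e$ in $S_i(w)$.

For $0\le l<m$, take a set $Z_l$ with $q^l+(q+1)^l$ elements, and let $\chi_l$ be the indicator of $q^l$ of them. Under the uniform distribution, the generating function of $\chi_l$ is proportional to $\xi+\lambda^l$.

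The $H_s$ have nonnegative rational coefficients. So there are a finite set $D$ and maps $(J_s,W_s):D\to\mathbb N\times\mathbb N^k$ whose generating functions, under the uniform distribution, are proportional to the $H_s$. Let $Z=Z_0\times\dots\times Z_{m-1}\times D$. Define

$$\Phi_s(z_0,\dots,z_{m-1},d)=(i,e),\qquad i=J_s(d)+\sum_l\chi_l(z_l),\qquad e=W_s(d)-\tau_i\mathbf 1_s,$$

where $\mathbf 1_s$ is the $s$-th unit vector. Identity [4] says that $\Phi_s$ maps the uniform distribution on $Z$ to $\pi$, for every $s$. Corresponding fibers of the $\Phi_s$ thus have equal sizes. Hence there are permutations $\sigma_s$ of $Z$ with $\Phi_s\circ\sigma_s=\Phi_1$. We write $\Phi_1(z)=(i(z),e(z))$.

*The data.* Let

$$R'(x,z)=\frac{u_x-\sum_t\alpha_te_t(z)}{\tau_{i(z)}}, \qquad [7]$$

where $u_x$ is chosen so that the average of $R'(x,\cdot)$ over $Z$ is $R(x)$. Put $P'_1(x,z)=P_1(x)/|Z|$ and $P'=R'P'_1$. The marginals on $X$ are then $P$ and $P_1$.

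Fix $x$ and write $R'=v\lambda^{-i}$. By Section 2.2, each $e_t$ lies in $[m\tau_0,m\tau_N]$, so $v$ varies over $Z$ by at most $N\eta$. The average of $v$ with weights $\lambda^{-i}$ lies between $R(x)$ and $(1+\eta)R(x)$. It follows that $|v-R(x)|\le(R(x)+N)\eta$, and then

$$|R'-R(x)|\le(2R(x)+N)\eta\le\varepsilon R(x).$$

This proves (a), and shows that $R'>\max_s\alpha_s$.

*The codings.* If $\sigma_s(z)=(z_0,\dots,z_{m-1},d)$, then $e(z)+\tau_{i(z)}\mathbf 1_s=W_s(d)$. Therefore

$$R'(x,z)-\alpha_s=\frac{u_x-\sum_t\alpha_tW_s(d)_t}{\tau_0\lambda^{J_s(d)}}\ \prod_{l=0}^{m-1}\lambda^{-\chi_l(z_l)}.$$

The attributes $z_0,\dots,z_{m-1}$ and $(x,d)$ are independent under $P'_1$ and determine $(x,z)$. Lemma 1 gives (b). Replacing each $z_l$ by $\chi_l(z_l)$ gives (c). □

By (c), a single non-binary attribute defeats Theorem 1, however many informative binary attributes accompany it.

**Remark:** The binary attributes above are weak, since their odds ratio $\lambda$ is close to $1$. Some weakness is necessary for distant priors. Indeed, if $\alpha<\alpha'$ are admissible, the coding with prior $\alpha$ satisfies

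$$\alpha'-\alpha<r-\alpha=(1-\alpha)\prod_i\min L_i.$$

If the $k$ priors only have to be distinct, any rational $\lambda>1$ can be used. Take $X$ to be a point and $u_x$ large in [7]. Then apply to $R'$ and to the $\alpha_s$ an affine map of small positive slope that sends the mean of $R'$ to $1$.

### 4.3. *The possible sets of priors*

**Theorem 4.** *A subset $\mathcal A$ of $]0,1[$ is the set of admissible priors of some data on a finite space if and only if it is finite. For any $m\ge2$, the data can be chosen so that each element of $\mathcal A$ is the prior of a one-to-one Naive Bayes coding with at least $m$ informative attributes.*

*Proof.* Up to relabeling, a finite space carries finitely many pairs of attributes. A pair of conditionally independent informative attributes determines the prior (Magnan, 2006, Theorem 2). So the set of admissible priors is finite. It is empty when $P=P_1$.

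Now let $\mathcal A=\{\alpha_1,\dots,\alpha_k\}$ and $K=\mathbb Q(\mathcal A)$. Fix $r_0\in\,]\max\mathcal A,1[$ and construct $Z$ as in Theorem 3; this step does not involve $X$. Take $|X|>4|Z|^2$. Choose numbers $R(x)>r_0$ that are algebraically independent over $K$, some below $1$ and some above. Choose a strictly positive $P_1$ under which $R$ has mean $1$, and put $P=RP_1$. Define $R'$ by [7]. The $u_x$ are then algebraically independent over $K$.

By Theorem 3, each $\alpha_s$ has a coding of the required kind. Suppose that some $\alpha\notin\mathcal A$ is also admissible.

*First, $\alpha\in K$.* The function $R'$ has at least $|X|$ values, so the set $A$ in (F1) has more than $2|Z|$ elements. Let $\mu\neq1$ be a ratio of two elements of $B$. The map $v\mapsto\alpha+\mu(v-\alpha)$ sends more than $2|Z|$ values of $R'$ to values of $R'$. Among them, choose $v_1,v_2,v_3$ attached to distinct points $x_1,x_2,x_3$ of $X$. Let their images $v'_j$ be attached to the points $x'_j$. Then

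$$(v_1-v_2)(v'_1-v'_3)=(v_1-v_3)(v'_1-v'_2).$$

This is an identity between polynomials over $K$ in the $u_x$, and each factor has degree at most one. The polynomials $v_1-v_2$ and $v_1-v_3$ have degree one and are not proportional. So $v_1-v_2$ divides $v'_1-v'_2$, which means that $\mu\in K$.

For $j=2,3$, comparing variables in $v'_1-v'_j=\mu(v_1-v_j)$ gives $\{x'_1,x'_j\}=\{x_1,x_j\}$. Hence $x'_j=x_j$ for all $j$. The two sides of $v'_1-\mu v_1=v'_2-\mu v_2$ are thus polynomials in different variables, so their common value $(1-\mu)\alpha$ lies in $K$. This proves that $\alpha\in K$.

*Second, $R'-\alpha$ does not factor.* Write

$$\tau_0(R'-\alpha)=\lambda^{-i}(u_x-\theta),\qquad\theta=\alpha\tau_i+\sum_t\alpha_te_t\in K.$$

The number $\lambda$ and the distinct numbers $u_x-\theta$ are multiplicatively independent. Represent $\lambda^{-1}$ by a variable $\xi$ and $u_x-\theta$ by a variable $Y_{x,\theta}$. The polynomial of (F2) is

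$$\sum_{x,\theta}P_1(x)\,G_\theta(\xi)\,Y_{x,\theta}, \qquad [8]$$

where the coefficient of $\xi^i$ in $G_\theta$ is the probability of $(i,\theta)$ under $\pi$.

Let $a_1\le\dots\le a_N$ list the $\alpha_s$, each repeated $m$ times. By Section 2.2, the largest value of $\theta$ for a given $i$ is

$$\theta_i=\alpha\tau_i+\sum_{b=1}^Na_b(\nu_b-b+1),\qquad\nu=T_i.$$

Consequently $\theta_{i+1}-\theta_i=(\alpha-a_{i+1})(\tau_{i+1}-\tau_i)$. These differences are never zero, and the positive ones precede the negative ones. So the largest $\theta$ is attained for only one $i$, and the corresponding $G_\theta$ is a monomial.

Thus [8] is a linear form in the $Y_{x,\theta}$ over $\mathbb R[\xi^{\pm1}]$, with a unit among its coefficients. It is irreducible as a polynomial in the $Y_{x,\theta}$, and hence is not a product of two nonunits in the Laurent ring. This contradicts (F2). □

### 4.4. *A continuous space*

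We now allow measurable attributes, with identities holding almost everywhere. Lemma 1 is unchanged. In the next example, all the attributes of each coding are equally informative.

Fix $r\in\,]0,1[$. On $X=\,]0,\infty[\,\times[0,1]$, with coordinates $(g,u)$, let $P_1$ have density $ge^{-g}$ and let $P$ have density $(rg+1-r)e^{-g}$. Then $R=r+(1-r)/g$, whose infimum is $r$.

**Theorem 5.** *For every $\alpha\in\,]0,r]$ and every $m\ge2$, these data have a Naive Bayes coding with prior $\alpha$ whose $m$ attributes are informative and i.i.d. in each class.*

The proof rests on two classical ideas: inverse gamma variables are hitting times of Bessel processes (Göing-Jaeschke *et al.*, 2003), and hitting times of diffusions are infinitely divisible (Kent, 1978). We give the computation directly.

*Proof.* For $s>0$ and $a\ge0$, let

$$\varphi_s(a)=E_{P_1}(1+a/g)^{-s}=\int_0^\infty g^{s+1}(g+a)^{-s}e^{-g}\,dg.$$

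For $a>0$, differentiation under the integral gives

$$a\varphi_s''-(1+a)\varphi_s'-s\varphi_s=s\int_0^\infty\frac{\partial}{\partial g}\Big(g^{s+2}(g+a)^{-s-1}e^{-g}\Big)\,dg=0.$$

Let $0<b<a$. Let $U$ solve $dU=-(1+U)\,dt+\sqrt{2U}\,dW$ with $U_0=a$, where $W$ is a Brownian motion, until the time $T$ at which $U$ hits $b$. By Itô's formula, $e^{-s(t\wedge T)}\varphi_s(U_{t\wedge T})$ is a bounded martingale. Hence $Ee^{-sT}=\varphi_s(a)/\varphi_s(b)$. Letting $s\to0$ shows that $T$ is almost surely finite. This ratio is therefore the Laplace transform of a probability distribution on $[0,\infty[$. The same holds for $b=0$, by definition of $\varphi_s$.

For each $n$, the variable $\log(1+a/g)$ is thus distributed as a sum of $n$ independent nonnegative variables, with Laplace transforms

$$\frac{\varphi_s(ja/n)}{\varphi_s((j-1)a/n)},\qquad j=1,\dots,n.$$

These tend to $1$ uniformly in $j$, so the summands tend to $0$ in probability, uniformly in $j$. By Khintchine's theorem, a limit of sums of such independent summands is infinitely divisible (Kallenberg, 2002, Chapter 15). So $\log(1+a/g)$ is infinitely divisible. Subtracting $\log a$ and letting $a\to\infty$ gives the same property for $-\log g$.

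For $\alpha<r$, we have $R-\alpha=(r-\alpha)(1+a/g)$ with $a=(1-r)/(r-\alpha)$. For $\alpha=r$, we have $R-\alpha=(1-r)/g$. In both cases, $R-\alpha$ is distributed under $P_1$ as a product of $m$ positive, nonconstant, i.i.d. variables.

The coordinate $u$ is uniform and independent of $R$. Use it to draw these $m$ variables from their conditional distribution given that their product equals $R-\alpha$ (Kallenberg, 2002, Theorem 6.10). This defines attributes $c^1,\dots,c^m$ that are i.i.d. under $P_1$ and satisfy $R-\alpha=\prod_ic^i$. Lemma 1 applies with each $f_i$ equal to the identity, so they are also i.i.d. under $Q_\alpha$. □

## 5. Conclusion

For binary models and for generic models, the existence of a Naive Bayes coding determines the prior, even when the coding is unknown. In general, identifiability holds only relative to the chosen attributes. Any finite set of priors can be supported by exact Naive Bayes codings of the same finite data, and on a continuous space all of $]0,r]$ can be. These models give the same likelihood to every positive and unlabeled sample. Checking conditional independence therefore cannot by itself certify a prior obtained from a learned representation.

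One case is left open. The finite constructions use one attribute with a very large alphabet. If every attribute has at most $d\ge3$ values, Property 1 shows that two informative attributes do not make the prior unique. We do not know whether some number of them, depending only on $d$, does.

## 6. References

Allman E., Matias C., Rhodes J., « Identifiability of parameters in latent structure models with many observed variables », *The Annals of Statistics*, 37, 2009.

Barlow H., Kaushal T., Mitchison G., « Finding minimum entropy codes », *Neural Computation*, 1, 1989.

Blanchard G., Lee G., Scott C., « Semi-supervised novelty detection », *Journal of Machine Learning Research*, 11, 2010.

de Boor C., DeVore R., « A geometric proof of total positivity for spline interpolation », *Mathematics of Computation*, 45, 1985.

Geiger D., Heckerman D., King H., Meek C., « Stratified exponential families: graphical models and model selection », *The Annals of Statistics*, 29, 2001.

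Göing-Jaeschke A., Yor M., « A survey and some generalizations of Bessel processes », *Bernoulli*, 9, 2003.

Hall P., Zhou X.-H., « Nonparametric estimation of component distributions in a multivariate mixture », *The Annals of Statistics*, 31, 2003.

Hirose Y., Narahara A., Kanamori T., « Mixture proportion estimation and weakly-supervised kernel test for conditional independence », *AISTATS*, arXiv:2604.07191, 2026.

Hyvärinen A., Pajunen P., « Nonlinear independent component analysis: existence and uniqueness results », *Neural Networks*, 12, 1999.

Jia R.-Q., « Total positivity of the discrete spline collocation matrix », *Journal of Approximation Theory*, 39, 1983.

Kallenberg O., *Foundations of Modern Probability*, second edition, Springer, 2002.

Kanamori T., Hirose Y., Yamamoto S., « Identifiability and estimation for unlabeled finite mixtures under marginal independence », arXiv:2606.07914, 2026.

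Kent J., « Some probabilistic properties of Bessel functions », *The Annals of Probability*, 6, 1978.

Li C., Xu W., Sang P., « Identifiable learning from positive and unlabeled data via a block additive density ratio model », arXiv:2612.47769, 2027.

Macdonald I. G., *Symmetric Functions and Hall Polynomials*, second edition, Oxford University Press, 1995.

Magnan C. N., « Asymmetrical semi-supervised learning and prediction of disulfide connectivity in proteins », *Revue d'Intelligence Artificielle*, 20, p. 673-695, 2006.

Painsky A., Rosset S., Feder M., « Generalized independent component analysis over finite alphabets », *IEEE Transactions on Information Theory*, 62, 2016.

Stedinger J., « Fitting log normal distributions to hydrologic data », *Water Resources Research*, 16, 1980.
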